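# Lower Bounds for Estimating True Beliefs from Opinion Tallies under Social Pressure

Claude

*Autonomous unpublished manuscript*

**Abstract.** People under social pressure may say something other than what they believe. For the Interacting Pólya Urn model of this behavior, Tang, Adler, Ajorlou and Jadbabaie [1] proved that inherent beliefs can be recovered from the history of declared opinions. They also considered an estimator that needs only the *tally*, the number of times each agent has declared each opinion, and asked what happens with more than two opinions. In this work we prove lower bounds for all estimators that use only the tally. With two opinions, on a connected non-bipartite network whose agents are not all neutral, a corrected tally estimator is consistent. Under polynomially fast consensus its error is $O(1/\log t)$, and we show that no tally estimator improves on this order on any open set of such biases. The history gives polynomially small error in the same regime. With three opinions, we construct a weighted undirected network of every size $n\ge5$ on which no tally estimator consistently recovers even the majority belief, although the history still determines every bias.

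## I. Introduction

Forecasting a vote from public statements requires separating what people believe from what their peers lead them to say. The Interacting Pólya Urn model [2] makes this problem precise. Each agent has a fixed hidden bias, and in every round she declares a random opinion whose law depends on that bias and on everything her neighbors have said so far.

An observer often has totals rather than a timed record. In this model the totals look as though they should suffice. They are the entire state of the process, and at an interior equilibrium they determine the biases through a simple formula. We study how far the recovery results of [1] extend to such an observer.

### A. Background Literature

Jadbabaie, Makur, Mossel and Salhab [2] introduced the model on the complete graph with a common, known strength of bias. Their estimator uses aggregate counts and fails under consensus. Tang et al. analyzed the dynamics on general undirected graphs [3], and then proved that maximum likelihood, applied to the history, is consistent even under consensus [1]. They compared it with an *equilibrium estimator* computed from the tally. Their simulations suggested that under consensus this estimator also finds the true beliefs, though sometimes very slowly. These works analyze particular estimators, and we know of no published lower bound for tally estimators as a class.

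Several of our ingredients have precedents. Growth along a Perron eigenvector with a random amplitude is classical for urns [4], and the growth exponent for this model appears in [1]. A random amplitude also affects inference in the linear birth process [5]. Inference from trajectories of urns and partially observed branching processes is studied in [6], [7]. Periodic attractors of general urn processes are treated in [8]. Our oscillator borrows the ring of three inhibitions from [9], and our mean dynamics resemble migration–selection equations [10]. We compare lattice and Gaussian experiments by adding uniform noise, as in [11].

### B. Contributions

Let $\lambda$ be the largest eigenvalue of the normalized adjacency matrix multiplied by the biases. The case $\lambda<1$ is polynomially fast consensus on opinion $0$; consensus on opinion $1$ is symmetric.

1. **Two opinions, upper bound (Theorem 1).** Suppose the graph is not bipartite and some agent is not neutral. When $\lambda<1$, the equilibrium estimator of the bias $\gamma_i$ converges to $\gamma_i/\lambda$, so it can report the wrong belief forever. A corrected tally estimator is consistent with or without consensus, and has error $O(1/\log t)$ when $\lambda<1$.

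2. **Two opinions, lower bound (Theorem 2).** On every connected graph, and on every open set of biases with $\lambda<1$, no tally estimator has error $o(1/\log t)$. In this regime, deciding the belief of an agent with $|\log\gamma_i|=\delta$ takes $\exp(\Omega(1/\delta))$ rounds in the worst case, for a sufficiently small fixed error probability.

3. **Three opinions (Theorem 3).** For every $n\ge5$ there is a weighted undirected network on which every tally estimator of the majority belief is inconsistent on a set of biases of positive Lebesgue measure.

The two lower bounds are the main results. They cover arbitrary functions of the exact integer counts, computed with full knowledge of the time, the network and the initialization. For comparison, the history gives a consistent estimator for any number of opinions (Proposition 1). Its error is $O(t^{-\lambda/2+\epsilon})$ under two-opinion consensus on $0$ with $\lambda<1$.

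## II. Model Description

### A. Graph Notation

The network is a connected undirected graph on $n\ge2$ agents, with weights $a_{ij}=a_{ji}\ge0$ and self-loops allowed. Put $\deg(i)=\sum_ja_{ij}$ and $w_{ij}=a_{ij}/\deg(i)$, and let $W=(w_{ij})$. Logarithms of vectors are taken entrywise. Positive constants $c,C$ may change from line to line.

### B. Inherent Beliefs and Declared Opinions

The opinions are $0,\dots,k-1$. Agent $i$ has biases $\gamma_i^a>0$, defined up to a common factor. Her *inherent belief* $\phi_i$ is the opinion with the largest bias, when this is unique. Fix initial values $b_i^a>0$ with $\sum_ab_i^a=1$. Writing $\psi_{i,t}$ for her declaration at time $t$, set

$$\beta_i^a(t)=\frac1t\Big(b_i^a+\sum_{\tau=2}^t\mathbb I\{\psi_{i,\tau}=a\}\Big),\qquad \mu_i^a(t)=\sum_jw_{ij}\beta_j^a(t).$$

Given the history $\mathcal H_t$, the next declarations are independent, with

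$$\mathbb P[\psi_{i,t+1}=a\mid\mathcal H_t]=F_i^a(\beta(t)):=\frac{\gamma_i^a\mu_i^a(t)}{\sum_{a'}\gamma_i^{a'}\mu_i^{a'}(t)}.$$

For $k=2$ this is the model of [1], and we write $\gamma_i=\gamma_i^1/\gamma_i^0$, $\beta_i=\beta_i^1$ and $\mu_i=\mu_i^1$. For larger $k$ it is the same proportional choice rule.

We omit the entries for opinion $0$ from all vectors. Thus the *tally* $\beta(t)$, the map $F$ and the log-biases $g=(\log(\gamma_i^a/\gamma_i^0))$ each have $m=n(k-1)$ entries. The map $F$ is smooth on the closed state space, and $F(0)=0$. The *mean dynamics*, in the time variable $\log t$, are

$$\dot x=F(x)-x.\tag{1}$$

We denote their flow by $\varphi$.

### C. Consensus

For $k=2$, let $J=\operatorname{diag}(\gamma)W$, so that $F(x)=Jx+O(|x|^2)$. This matrix is self-adjoint for the inner product with weights $\deg(i)/\gamma_i$. Its largest eigenvalue $\lambda$ is positive and simple, with a positive eigenvector $u$ whose entries sum to $1$.

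Only Theorem 1 uses the following results of [3]. If the graph is not bipartite and $\gamma\ne\mathbf 1$, then almost surely the distance from $\beta(t)$ to the set of fixed points of $F$ tends to zero. If also $\lambda<1$, then $\beta(t)\to\mathbf 0$ almost surely.

### D. Intuition for the Lower Bounds

Early randomness shifts the process along its trajectory by an amount that is never forgotten. A tally shows the position on the trajectory, but not this shift.

Under consensus, $t\beta(t)\approx\xi t^\lambda u$ with $\xi$ random. Multiplying all biases by $1+1/\log t$ preserves $u$ and changes $t^\lambda$ by a bounded factor, which $\xi$ can absorb. With three opinions the trajectory can be a closed curve. The same tally may then occur while an opinion is rising or while it is falling, and the two explanations require different beliefs.

The difficulty is to show that the exact counts do not reveal what this rough picture hides.

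### E. Organization of Results

Section III gives the estimators and upper bounds. Section IV proves a general bound on the distribution of the tally. Sections V and VI apply it to two and three opinions.

## III. Estimators and Their Consistency

### A. Definition of Estimators

**Definition 1.** A *tally estimator* at time $t$ is a function of $\beta(t)$. It may depend on $t$, the graph and the initialization.

Our lower bounds are uniform over these functions, so they also hold for randomized estimators. For $k=2$, the equilibrium estimator of [1] and our correction are

$$\widehat\gamma_i^{\,eq}=\frac{\beta_i}{1-\beta_i}\,\frac{1-\mu_i}{\mu_i},\qquad \widehat\gamma_i^{\,cor}=\widehat\gamma_i^{\,eq}\,\frac{\log(t\beta_i)}{\log(t(1-\beta_i))},$$

with all quantities evaluated at time $t$.

We use the following consequence of the martingale strong law [12, Section 4.5]. If $X_\tau$ are adapted, nonnegative and uniformly bounded, and $A_t=\sum_{\tau\le t}\mathbb E[X_\tau\mid\mathcal H_{\tau-1}]$, then for every $\epsilon>0$, almost surely,

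$$\sum_{\tau\le t}X_\tau=A_t+O\big((1+A_t)^{1/2+\epsilon}\big).\tag{2}$$

### B. Consistency from the History

As in [1], the key fact is that $\mu_i^a(t)\ge c/t$.

**Proposition 1.** For any $k$, any agent $i$ and opinions $a\ne b$, put

$$U^{ab}(t)=\sum_{\tau<t}\frac{\mathbb I\{\psi_{i,\tau+1}=a\}\,\mu_i^b(\tau)}{\mu_i^a(\tau)+\mu_i^b(\tau)},\qquad S_t=\sum_{\tau<t}\min\{\mu_i^a(\tau),\mu_i^b(\tau)\}.$$

Then $S_t\to\infty$, and for every $\epsilon>0$, almost surely,

$$U^{ab}(t)/U^{ba}(t)=\gamma_i^a/\gamma_i^b+O(S_t^{-1/2+\epsilon}).$$

*Proof.* The compensators of $U^{ab}$ and $U^{ba}$ are $\gamma_i^aA_t$ and $\gamma_i^bA_t$, where

$$A_t=\sum_{\tau<t}\frac{\mu_i^a\mu_i^b}{(\mu_i^a+\mu_i^b)\sum_{a'}\gamma_i^{a'}\mu_i^{a'}}\asymp S_t\ge c\log t.$$

Now apply (2). ∎

### C. Consistency from the Tally with Two Opinions

**Lemma 1.** Let $k=2$. Almost surely on the event $\beta(t)\to\mathbf 0$, we have $\beta(t)/\|\beta(t)\|_1\to u$ and $\log(t\beta_i(t))/\log t\to\lambda$. If $\lambda<1$, then on this event

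$$t^{1-\lambda}\beta(t)=\xi u+O(t^{-\delta})$$

for some $\delta>0$ and a random $\xi>0$.

*Proof.* Put $N(t)=t\beta(t)$ and $S(t)=v^\top N(t)$, where $v$ is a positive left eigenvector of $J$. By (2), $S(t)\to\infty$. The bounded variables $(S(t+1)-S(t))/S(t)$ tend to zero and have conditional means $(\lambda+o(1))/t$. Applying (2) to them gives $S(t)=t^{\lambda+o(1)}$.

By (2) again, the martingale $M(t)=\sum_{\tau<t}(\psi_{\tau+1}-F(\beta(\tau)))$ is $O(t^{\lambda/2+\epsilon})$. Hence $\bar N=N-M$ satisfies

$$\bar N(t+1)=(I+J/t)\bar N(t)+r_t,\qquad r_t=O\big(|\beta(t)|^2+t^{\lambda/2-1+\epsilon}\big)=o(S(t)/t).$$

Expand $\bar N$ in an eigenbasis of $J$. The ratio $R$ of a coordinate with eigenvalue $\lambda'<\lambda$ to the Perron coordinate obeys

$$R(t+1)=\Big(1-\frac{\lambda-\lambda'+o(1)}t\Big)R(t)+o(1/t).$$

So $R(t)\to0$, which proves the first two claims.

If $\lambda<1$, then $r_t=O(t^{\lambda-1-2\delta})$ for small $\delta$. Take $2\delta$ below the spectral gap. Solving the scalar recursions gives $N(t)=t^\lambda(\xi u+O(t^{-\delta}))$. Finally, $\xi>0$ because $S(t)=t^{\lambda+o(1)}$. ∎

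On this event, Proposition 1 therefore gives error $O(t^{-\lambda/2+\epsilon})$.

**Theorem 1.** Let $k=2$, let the graph be non-bipartite, and let $\gamma\ne\mathbf 1$. Then $\widehat\gamma_i^{\,cor}(t)\to\gamma_i$ almost surely. If $\lambda<1$, then almost surely

$$\widehat\gamma_i^{\,cor}(t)=\gamma_i+O(1/\log t),\qquad \widehat\gamma_i^{\,eq}(t)\to\gamma_i/\lambda.$$

*Proof.* By connectedness, every fixed point of $F$ other than $\mathbf 0$ and $\mathbf 1$ is interior. We first show that there is at most one.

Suppose $x\ne x'$ are interior fixed points. Exchanging them if necessary, let $s>1$ be the largest ratio of the odds of $x_i'$ to the odds of $x_i$. The function $f(p)=sp/(sp+1-p)$ is strictly concave. At an agent $i$ attaining $s$, the fixed point equations give

$$f((Wx)_i)=(Wx')_i\le\sum_jw_{ij}f(x_j)\le f((Wx)_i).$$

So all neighbors of $i$ attain $s$ and share one value of $x$. This propagates to every agent. Since the graph is not bipartite, $x$ is constant, which forces $\gamma=\mathbf 1$, a contradiction.

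There are thus finitely many fixed points. The steps of $\beta(t)$ tend to zero, so $\beta(t)$ converges to one of them.

At an interior limit, $\widehat\gamma_i^{\,eq}\to\gamma_i$ and the correction factor tends to $1$. At the limit $\mathbf 0$, Lemma 1 gives $\widehat\gamma_i^{\,eq}\to u_i/(Wu)_i=\gamma_i/\lambda$, and the factor tends to $\lambda$. When $\lambda<1$, these two limits hold with errors $O(t^{-\delta})$ and $O(1/\log t)$. The limit $\mathbf 1$ follows by exchanging the opinions. ∎

Comparing $\widehat\gamma_i^{\,eq}$ with $1$ therefore misclassifies every agent with $\lambda<\gamma_i<1$. For example, take two agents, all weights (including loops) equal to $1$, and $\gamma=(0.9,0.1)$. Then $\lambda=1/2$ and $\widehat\gamma_1^{\,eq}\to1.8$.

## IV. Bounds on the Distribution of the Tally

In this section we show that, after averaging over a hyperplane of biases, the tally fills a region of the state space down to the lattice scale. We first replace one block of rounds by a Gaussian step. We then define the trajectories to be studied, and follow the Gaussian steps along them.

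### A. Gaussian Approximation on One Block

Call a state $x$ *$(\rho,L)$-regular* if $0<\rho\le1$, all entries with $a\ge1$ lie in $[\rho/L,L\rho]$, and every $x_i^0\ge1/L$. For biases in a compact set, $F(x)$ is then regular with the same $\rho$ and a larger $L$.

Let $\Sigma(x)$ be the covariance of the indicator vector of one round of declarations at $x$. Its $i$th block is $\operatorname{diag}(F_i)-F_iF_i^\top\succeq F_i^0\operatorname{diag}(F_i)$. At a regular state, all its eigenvalues are therefore of order $\rho$.

The tally lies in a translate of $t^{-1}\mathbb Z^m$. Let $[x]_t$ be the point of this lattice nearest to $x$. Put $\tilde\beta(t)=\beta(t)+U_t/t$, where the $U_t$ are independent and uniform on $(-\frac12,\frac12)^m$. Rounding $\tilde\beta(t)$ recovers $\beta(t)$, so the added noise loses no information.

We use the squared Hellinger distance $H^2(P,Q)=1-\int\sqrt{dP\,dQ}$. It is at most the KL divergence, and $H^2\le d_{TV}\le\sqrt2H$.

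**Lemma 2.** Fix $L$ and a compact set of biases. There are $C,\Delta_0>0$ with the following property. Let $x$ be $(\rho,L)$-regular, and let $t<t'$ satisfy $\Delta:=\log(t'/t)\le\Delta_0$ and $V:=\rho(t'-t)\ge1$. Given $\beta(t)=[x]_t$,

$$H^2\Big(\operatorname{Law}\tilde\beta(t'),\ \mathcal N\Big(\varphi_\Delta(x),\frac{t'-t}{t'^2}\Sigma(x)\Big)\Big)\le C(\Delta^2+V^{-1/4}).$$

*Proof.* Put $x_\tau=\varphi_{\log(\tau/t)}(x)$. Then $|x_\tau-x|\le C\rho\Delta$, so these states are $(\rho,2L)$-regular when $\Delta_0$ is small. Since $\frac d{d\tau}(\tau x_\tau)=F(x_\tau)$,

$$\tau x_\tau=t\beta(t)+\sum_{\sigma=t}^{\tau-1}F(x_\sigma)+O(1).\tag{3}$$

We make three comparisons and use the triangle inequality for $H$.

*Removing dependence.* Since $\|F(x)\|_1\le C\|x\|_1$, we have $\mathbb E|\beta(\tau)|\le C\rho$ throughout the block. The martingale part of the counts thus has second moment at most $CV$. By (3) and the Lipschitz property of $F$, the errors $e_\tau=\tau(\beta(\tau)-x_\tau)$ satisfy

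$$\max_\tau\|e_\tau\|_{L^2}\le C\sqrt V+C\Delta\max_\tau\|e_\tau\|_{L^2}.$$

Hence $\mathbb E|e_\tau|^2\le CV$. Compare the true declarations with independent ones having probabilities $F(x_\tau)$. By the chain rule and the $\chi^2$ bound, their KL divergence is at most

$$\frac C\rho\sum_{\tau=t}^{t'-1}\frac{\mathbb E|e_\tau|^2}{\tau^2}\le C\Delta^2.$$

*Local limit estimate.* The sum of the independent indicator vectors has covariance $\Sigma_*=\sum_\tau\Sigma(x_\tau)$, with eigenvalues of order $V$. For a probability vector $p$,

$$\Big|p_0+\sum_{a\ge1}p_ae^{\mathrm iz_a}\Big|^2\le1-2\sum_{a\ge1}p_0p_a(1-\cos z_a).$$

The centered characteristic function of the sum is therefore at most $e^{-cV|z|^2}$ in modulus on $[-\pi,\pi]^m$. We may assume $V$ is large. For $|z|\le V^{-1/3}$, Taylor expansion shows that it differs from $e^{-z^\top\Sigma_*z/2}$ by at most $CV|z|^3e^{-cV|z|^2}$.

By Fourier inversion, the point probabilities differ from the matching Gaussian density by $O(V^{-(m+1)/2})$. The gradient of that density is of the same order, so the estimate also holds for the density of the sum plus uniform noise. Integrate over the ball of radius $V^{1/2+1/(4m)}$ about the mean, and use the Gaussian tail bound outside it. This gives total variation distance $O(V^{-1/4})$.

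*Adjusting the Gaussian.* By (3), the mean of the resulting counts is $t'\varphi_\Delta(x)+O(1)$. Also $\Sigma_*=(t'-t)\Sigma(x)+O(V\Delta)$. Removing these two errors costs $O(V^{-1}+\Delta^2)$ in KL divergence. ∎

### B. Definition of Tracks

Choose affine coordinates $g=(\kappa,\nu)\in\mathbb R\times\mathbb R^{m-1}$ on the log-biases, and a compact box $K=I\times\mathcal V$ with nonempty interior. A track describes an attracting trajectory by a phase $\theta$ and a transverse displacement $y$.

**Definition 2.** A *track* over $K$ consists of a smooth speed $\omega(g)\in\mathbb R$ and a smooth map $\Phi(g,\theta,y)\in(0,\infty)^m$, defined for $g\in K$, $\theta\in\mathbb R$ and $y$ in a closed ball about $0\in\mathbb R^{m-1}$. Let $\mathcal R_t(M)$ be the part of this domain where $|\theta-\omega(g)\log t|\le M$. For some $\alpha\in(0,1]$, we require the following for every fixed $M$ and all large $t$.

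- **(T1)** The map $\Lambda=\log\Phi$ has bounded first and second derivatives, and $\partial_{(\theta,y)}\Lambda$ has bounded inverse.
- **(T2)** On $\mathcal R_t(M)$, the values of $\Phi$ are $(\rho,L)$-regular states with $\rho\ge t^{\alpha-1}$ and $L=L(M)$.
- **(T3)** In the local coordinates $x=\Phi(g,\theta,y)$, equation (1) reads
$$(\dot\theta,\dot y)=(\omega(g),0)+B(g,\theta,y)+R(g,\theta,y).$$
Here $B$ and its first two derivatives are bounded, and $B(g,\theta,0)=0$. Writing $B^y$ for the $y$-component, the symmetric part of $\partial_yB^y$ has all eigenvalues at most $-\alpha$. On $\mathcal R_t(M)$, the term $R$ and its first two derivatives are $O(t^{-\alpha})$.

### C. Spreading along a Track

Fix $M$ and a set $D\subset K\times\mathbb R$. Assume that on $D$ the coordinate $\nu$ stays a positive distance from the boundary of $\mathcal V$, and that

$$\partial_{(\nu,\theta)}\Lambda(\kappa,\nu,\theta,0)\ \text{ has bounded inverse.}\tag{4}$$

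Define

$$\Omega_t(\kappa)=\{\Phi(\kappa,\nu,\theta,0):(\kappa,\nu,\theta)\in D,\ |\theta-\omega(\kappa,\nu)\log t|\le M\}.$$

For a subset of $(0,\infty)^m$, let $\operatorname{vol}$ be the Lebesgue measure of its image under $\log$.

**Proposition 2.** For every $\eta>0$ there is $C_\eta$ such that, for all large $t$, all $\kappa\in I$ and all Borel sets $\mathcal E\subset\mathbb R^m$,

$$\operatorname{vol}(\mathcal E\cap\Omega_t(\kappa))\le\eta+C_\eta\int_{\mathcal V}\mathbb P_{\kappa,\nu}[\tilde\beta(t)\in\mathcal E]\,d\nu.$$

*Proof.* **Step 1: a Gaussian chain.** Fix an integer $q\ge9/\alpha$ and a large integer $j_0$. Constants $C$ below depend on neither $j_0$ nor $t$. Put $j_1=\lfloor t^{1/q}\rfloor$, $t_j=j^q$ for $j_0\le j<j_1$, and $t_{j_1}=t$. Write $T=t_{j_0}$ and $\Delta_j=\log(t_{j+1}/t_j)$. Then $q/(j+1)\le\Delta_j\le C/j$.

For $|\vartheta|\le M+1$, start from $x_{j_0}=\Phi(g,\vartheta+\omega(g)\log T,0)$ and set

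$$x_{j+1}=\varphi_{\Delta_j}(x_j)+\frac{\sqrt{t_{j+1}-t_j}}{t_{j+1}}\,\Sigma(x_j)^{1/2}Z_j.\tag{5}$$

The $Z_j$ are independent standard Gaussian vectors, shared by all $(g,\vartheta)$. The event $\mathcal G=\{|Z_j|\le j\text{ for all }j\ge j_0\}$ has probability at least $1/2$. In Steps 2–4 we fix a realization in $\mathcal G$.

**Step 2: estimates in track coordinates.** Write $x_j=\Phi(g,\theta_j,y_j)$, using the local inverses supplied by (T1). Suppose for now that $|\theta_j-\omega\log t_j|\le M+2$ and that $y_j$ lies in the ball of half the radius.

By (T2), $\rho(t_{j+1}-t_j)\ge j^8$. The noise term in (5), divided by $\rho$, is thus $O(j^{-4})$. The same holds for its derivatives in $(g,\log x_j)$, because $\Sigma/\rho$ is uniformly positive definite and has bounded derivatives in these variables.

By (T3), the flow over time $\Delta_j$ differs from its Euler step by $O(j^{-2})$ in $C^1$, and $\Delta_jR=O(j^{-2})$ in $C^1$. Using (T1), we obtain

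$$(\theta_{j+1},y_{j+1})=(\theta_j,y_j)+\Delta_j\big[(\omega,0)+B(g,\theta_j,y_j)\big]+R_j(g,\theta_j,y_j),\tag{6}$$

with $\|R_j\|_{C^1}\le Cj^{-2}$.

The map $y\mapsto y+\Delta_jB^y$ fixes $0$, and its derivative has norm at most $1-8/j$. So $|y_{j+1}|\le(1-8/j)|y_j|+Cj^{-2}$. Since $|B|\le C|y|$, induction gives

$$|y_j|\le C/j,\qquad|\theta_j-\vartheta-\omega(g)\log t_j|\le C/j_0.\tag{7}$$

For large $j_0$, these bounds justify the provisional assumption at every step.

Now differentiate (6) with respect to one coordinate of $(\nu,\vartheta)$. Put $e=1$ for a coordinate of $\nu$ and $e=0$ for $\vartheta$. Let $P_j$ and $Q_j$ be the norms of the derivatives of $\theta_j$ and $y_j$. Since $\partial_{(g,\theta)}B=O(|y|)$,

$$P_{j+1}\le P_j+\frac{C(e+Q_j)}j+\frac{CP_j}{j^2},\qquad Q_{j+1}\le\Big(1-\frac7j\Big)Q_j+\frac{C(e+P_j)}{j^2}.$$

Initially $P_{j_0}\le1+Ce\log j_0$ and $Q_{j_0}=0$. The sum $S_j=P_j+CQ_j$ satisfies $S_{j+1}\le(1+C'j^{-2})S_j+C'e/j$. This bounds $P_j$, and substitution in the second inequality then bounds $Q_j$:

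$$|\partial_\vartheta\theta_j|\le C,\qquad|\partial_\nu\theta_j|\le C\log j,\qquad|\partial_{(\nu,\vartheta)}y_j|\le C\frac{\log j}j.\tag{8}$$

**Step 3: a bounded Jacobian.** Fix $\kappa$ and put $\Psi(\nu,\vartheta)=\log x_{j_1}$. By (8),

$$D\Psi=\partial_{(\nu,\theta)}\Lambda\begin{pmatrix}I_{m-1}&0\\ \partial_\nu\theta_{j_1}&\partial_\vartheta\theta_{j_1}\end{pmatrix}+O\Big(\frac{\log j_1}{j_1}\Big).$$

The first term has bounded determinant and entries $O(\log j_1)$. Hence $|\det D\Psi|\le C$.

**Step 4: the image of $\Psi$ contains $\log\Omega_t(\kappa)$.** Take $(\kappa,\nu^*,\theta^*)\in D$ with $\vartheta^*:=\theta^*-\omega(\kappa,\nu^*)\log t\in[-M,M]$. By (4), (T1) and the implicit function theorem, there are continuous $\chi_1(y),\chi_2(y)=O(|y|)$ such that

$$\Lambda(\kappa,\nu^*+\chi_1(y),\theta^*+\chi_2(y),y)=\Lambda(\kappa,\nu^*,\theta^*,0).$$

The radius of their domain and the implied constants are uniform over $D$. Consider the continuous map

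$$(\nu,\vartheta)\mapsto\big(\nu^*+\chi_1(y_{j_1}),\ \vartheta-\theta_{j_1}+\theta^*+\chi_2(y_{j_1})\big)$$

on the convex set $|\nu-\nu^*|\le j_1^{-1/2}$, $|\vartheta-\vartheta^*|\le1$. By (7), its first component is $\nu^*+O(1/j_1)$ and its second is $\vartheta^*+O(1/j_0+j_1^{-1/2}\log t)$. For large $j_0$ and $t$ it maps the set into itself. At a fixed point, which exists by Brouwer's theorem, $\Psi=\Lambda(\kappa,\nu^*,\theta^*,0)$.

Steps 3 and 4 and the area formula give $\operatorname{vol}(\mathcal E\cap\Omega_t(\kappa))\le C\operatorname{Leb}\{(\nu,\vartheta):x_{j_1}\in\mathcal E\}$ on $\mathcal G$. Taking expectations,

$$\operatorname{vol}(\mathcal E\cap\Omega_t(\kappa))\le C\iint\mathbb P[x_{j_1}\in\mathcal E,\ \mathcal G]\,d\nu\,d\vartheta.\tag{9}$$

**Step 5: return to the urn.** The sequence $\tilde\beta(t_j)$ is a Markov chain. Modify (5) to use the transition kernel of this chain at states that fail the regularity in (T2), taken with $M+2$. Nothing changes on $\mathcal G$.

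By Lemma 2, the two kernels at step $j$ now have squared Hellinger distance at most $Cj^{-2}$ from every state. Integrating one step at a time, the affinity $1-H^2$ of the two path laws is at least $\prod_{j\ge j_0}(1-Cj^{-2})$. Therefore

$$\mathbb P[x_{j_1}\in\mathcal E,\ \mathcal G]\le\mathbb P_g\big[\tilde\beta(t)\in\mathcal E\mid\beta(T)=[x_{j_0}]_T\big]+Cj_0^{-1/2}.$$

Every finite sequence of declarations has positive probability. So each possible tally at time $T$, including $[x_{j_0}]_T$, has probability at least some $p_T>0$, uniformly on $K$. The conditional probability above is thus at most $p_T^{-1}\mathbb P_g[\tilde\beta(t)\in\mathcal E]$. Insert this in (9), and fix $j_0$ so large that the additive error is at most $\eta$. ∎

**Corollary 1.** Consider two such families $\Omega_t(\kappa)$ and $\Omega_t'(\kappa')$, from the same or different tracks, and fix $v_0>0$. There is $c>0$ such that, for all large $t$, whenever $\operatorname{vol}(\Omega_t(\kappa)\cap\Omega_t'(\kappa'))\ge v_0$, every set $\mathcal A$ of tallies satisfies

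$$\int_{\mathcal V}\mathbb P_{\kappa,\nu}[\beta(t)\in\mathcal A]\,d\nu+\int_{\mathcal V'}\mathbb P_{\kappa',\nu}[\beta(t)\notin\mathcal A]\,d\nu\ge c.$$

*Proof.* Apply Proposition 2, with $\eta=v_0/4$, to $\{x:[x]_t\in\mathcal A\}$ and to its complement, and add. ∎

## V. Lower Bound for Two Opinions in Consensus

We first check that the approach to consensus is a track. We then compare biases that differ by a common factor.

**Lemma 3.** Let $k=2$ and suppose $\lambda<1$ at $g^\circ$. Over a small box about $g^\circ$ there is a track with $\omega=\lambda-1$ and $\Phi(g,\theta,0)=e^\theta u(g)$.

*Proof.* Use the inner product of Section II-C. Let the columns of $E(g)$ be a smooth orthonormal basis of $u^\perp$. Then $JE=EJ_\perp$, where $J_\perp$ is symmetric with eigenvalues below $\lambda$. For small $y$, put $\Phi=e^\theta(u+Ey)$.

Condition (T1) holds because $\Lambda=\theta\mathbf 1+\log(u+Ey)$. Condition (T2) holds with $\rho=t^{\lambda-1}$. The linear equation $\dot x=Jx-x$ becomes

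$$\dot\theta=\lambda-1,\qquad\dot y=J_\perp y-\lambda y.$$

The remainder $F(x)-Jx$ contributes $e^\theta$ times a smooth function of $(g,e^\theta,y)$. On $\mathcal R_t(M)$, this term and its first two derivatives are $O(t^{\lambda-1})$. It remains to take $\alpha$ below $\lambda$, $1-\lambda$ and the spectral gap throughout the box. ∎

**Theorem 2.** Let $k=2$, and fix any connected graph and any initialization. Suppose $\lambda<1$ at $g^\circ$. Let $U$ be a bounded neighborhood of $g^\circ$, let $i$ be an agent, and let $h>0$. There are $c>0$ and $t_0$ such that the following hold for all $t\ge t_0$.

(a) Every tally estimator $\widehat\gamma_i>0$ satisfies

$$\int_U\mathbb P_g\Big[|\log\widehat\gamma_i-\log\gamma_i|\ge\frac h{\log t}\Big]\,dg\ge c.$$

(b) Suppose also that $\gamma_i^\circ=1$, and let $0<\delta\le h/\log t$. For every tally estimator $\widehat\phi_i$ there is $g\in U$ with $|\log\gamma_i|=\delta$ and $\mathbb P_g[\widehat\phi_i\ne\phi_i]\ge c$.

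*Proof.* Take $\kappa=\log\gamma_i$ and $\nu=(\log(\gamma_j/\gamma_i))_{j\ne i}$. Apply Lemma 3 on a box $I\times\mathcal V\subset U$ centered at $g^\circ$. Changing $\kappa$ multiplies $J$ by a scalar. So $u$ depends only on $\nu$, and $\partial_\kappa\omega=\lambda\in(0,1)$.

The map $(\nu,\theta)\mapsto x=e^\theta u(\nu)$ has a smooth inverse: $\theta=\log\sum_jx_j$, and $\gamma_j$ is proportional to $x_j/(Wx)_j$. The derivative of its logarithm does not depend on $\theta$. Hence (4) holds on $D=I\times\mathcal V_0\times\mathbb R$, where $\mathcal V_0$ is a smaller concentric box.

Take $M=2h+1$. If $|\kappa-\kappa'|\le2h/\log t$, then $\Omega_t(\kappa)$ and $\Omega_t(\kappa')$ both contain

$$\{e^\theta u(\nu):\nu\in\mathcal V_0,\ |\theta-\omega(\kappa,\nu)\log t|\le1\}.$$

The volume of this set is a positive constant, independent of $t$ and $\kappa$. Corollary 1 therefore applies.

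For (a), take $\kappa'=\kappa+2h/\log t$ and $\mathcal A=\{\log\widehat\gamma_i\ge\kappa+h/\log t\}$, and integrate over $\kappa$ in the left half of $I$. For (b), take $\kappa=-\delta$, $\kappa'=\delta$ and $\mathcal A=\{\widehat\phi_i=1\}$. ∎

By (a) and dominated convergence, no tally estimator has error $o(1/\log t)$ in probability at almost every point of $U$. The rate in Theorem 1 is thus optimal. By (b), the worst-case error probability for a belief of strength $\delta$ stays above $c$ from time $t_0$ until time $e^{h/\delta}$.

## VI. Impossibility of Estimation with Three Opinions

We now construct a network whose mean dynamics have a periodic orbit and an approximate scaling symmetry. The symmetry moves two different phases of the orbit to the same state, and the biases that achieve this encode different beliefs.

### A. Definition of the Network

Let $k=3$ and $n\ge5$, and label the agents $0,\dots,n-1$. Agents $0,1,2$ form a triangle with self-loops. Each remaining agent $l\ge3$ is a *listener*, joined only to agent $2$. For a small $\epsilon>0$, the nonzero weights are

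$$a_{01}=1,\quad a_{11}=\epsilon^2,\quad a_{12}=\epsilon^4,\quad a_{22}=\epsilon^6,\quad a_{20}=\epsilon^7,\quad a_{00}=\epsilon^8/3,\quad a_{2l}=\epsilon^9.$$

Put $\sigma(i)=\min(i,2)$, and list the opinions of agent $i$ in the order $\sigma(i),\sigma(i)+1,\sigma(i)+2$ modulo $3$. In this order, write her state as

$$(1-\epsilon p_i-\epsilon^9z_i,\ \epsilon p_i,\ \epsilon^9z_i).$$

The table parametrizes all biases by positive numbers $c_i,d_i$. It also gives the leading term of each agent's weighted observations.

| Agent | Biases | Leading terms of $\deg(i)\,\mu_i$ |
|---|---|---|
| $0$ | $(1,\ c_0\epsilon^9,\ d_0\epsilon^{16})$ | $(\epsilon^8(p_2+\frac13),\ 1,\ \epsilon p_1)$ |
| $1$ | $(1,\ c_1/\epsilon,\ d_1\epsilon^{10})$ | $(\epsilon p_0,\ \epsilon^3p_1,\ 1)$ |
| $2$ | $(1,\ c_2/\epsilon,\ d_2\epsilon^{10})$ | $(\epsilon^5p_1,\ \epsilon^7(p_2+1),\ \epsilon^4)$ |
| $l$ | $(1,\ c_l,\ d_l)$ | $\epsilon^9(1,\ \epsilon p_2,\ \epsilon^9z_2)$ |

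Each omitted term carries a higher integer power of $\epsilon$. In the positive coordinates $(p,z)$, the vector field (1) therefore extends smoothly to $\epsilon=0$, where it becomes

$$\begin{aligned}
\dot p_0&=-p_0+\frac{c_0}{p_2+1/3},&\qquad\dot z_0&=-z_0+\frac{d_0p_1}{p_2+1/3},\\
\dot p_1&=-p_1+\frac{c_1p_1}{p_0},&\dot z_1&=-z_1+\frac{d_1}{p_0},\\
\dot p_2&=-p_2+\frac{c_2(p_2+1)}{p_1},&\dot z_2&=-z_2+\frac{d_2}{p_1},\\
\dot p_l&=-p_l+c_lp_2,&\dot z_l&=-z_l+d_lz_2.
\end{aligned}\tag{10}$$

### B. A Periodic Orbit

Call a periodic orbit *stable* if all its nontrivial Floquet multipliers have modulus below $1$. We parametrize orbits by a phase $\theta$ of period $1$ that advances at constant speed.

**Lemma 4.** Let $c_0=\zeta+1/3$ and $c_2=1/2$, and let all other parameters in (10) equal $1$. For $\zeta>1$ close enough to $1$, system (10) has a stable periodic orbit. It has phases $\theta^{(0)}$ and $\theta^{(2)}$ at which $p_2=\zeta$ and $\dot p_2\ne0$, and such that every listener satisfies

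$$p_l(\theta^{(0)})<\zeta<p_l(\theta^{(2)}).$$

*Proof.* We use the Hopf theorem [13, Chapters 3 and 5] in the following form. Suppose a simple conjugate pair of eigenvalues crosses the imaginary axis with positive speed, the other eigenvalues have negative real part, and the cubic coefficient of the normal form has negative real part. Then just beyond the crossing there is a stable periodic orbit, which agrees with the linear oscillation to first order in its amplitude.

The equations for $(p_0,p_1,p_2)$ are closed. They have the equilibrium $(1,\frac{\zeta+1}{2\zeta},\zeta)$, with characteristic polynomial

$$s(s+1)\Big(s+\frac1{1+\zeta}\Big)+\frac{3\zeta}{3\zeta+1}.$$

At $\zeta=1$ this is $(s^2+\frac12)(s+\frac32)$. From now on let $s=\mathrm i/\sqrt2$. The derivative of this root in $\zeta$ is $(s/4-5/16)/(3s-1)$, whose real part is $1/8>0$.

At $\zeta=1$, put $X=(p_0-1,\ 1/p_1-1,\ \frac34(p_2-1))$. Through third order,

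$$\begin{aligned}
\dot X_1&=-X_1-X_3+X_3^2-X_3^3,\\
\dot X_2&=X_1+X_1X_2-X_1^2+X_1^3-X_1^2X_2,\\
\dot X_3&=\tfrac34X_2-\tfrac12X_3+\tfrac12X_2X_3.
\end{aligned}$$

For the eigenvalue $s$, the linear part $L$ has right eigenvector $e=(s,1,\frac12-s)$ and left eigenvector $\ell=(s+\frac12,\frac32s,-1)$. Their bilinear product is $\ell\cdot e=3s-1$.

On the center manifold, substitute

$$X=Ae+\bar A\bar e+A^2h+\bar A^2\bar h+|A|^2f+\cdots,\qquad\dot A=sA+c_*A^2\bar A+\cdots.$$

The quadratic terms give

$$-Lf=(\tfrac32,-1,\tfrac12),\qquad(2s-L)h=(-\tfrac14-s,\ \tfrac12+s,\ \tfrac14-\tfrac s2),$$

with solutions

$$f=(1,-\tfrac13,\tfrac12),\qquad h=\tfrac1{204}(-22-16s,\ 94-80s,\ -45-144s).$$

The coefficient of $A^2\bar A$ in the nonlinear terms is the vector $G$ with

$$\begin{aligned}
G_1&=2e_3f_3+2\bar e_3h_3-3e_3|e_3|^2=\tfrac{-57+42s}{408},\\
G_2&=e_1f_2+f_1+\bar e_1h_2+h_1-2e_1f_1-2\bar e_1h_1+3e_1|e_1|^2-2|e_1|^2-e_1^2=\tfrac{112-648s}{408},\\
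G_3&=\tfrac12(f_3+e_3f_2+h_3+\bar e_3h_2)=\tfrac{110-22s}{408}.
\end{aligned}$$

Therefore

$$c_*=\frac{\ell\cdot G}{\ell\cdot e}=\frac{653+308s}{816(3s-1)},\qquad\operatorname{Re}c_*=-\frac{191}{4488}<0.$$

The Hopf theorem now gives a stable orbit of $(p_0,p_1,p_2)$. The remaining equations in (10) form a forced triangular linear system with diagonal entries $-1$. The orbit thus extends to a stable orbit of the whole system.

Let $\varrho$ be the amplitude of $p_2$. For a suitable origin of the phase, with errors in $C^1$,

$$p_2=\zeta+\varrho\cos2\pi\theta+O(\varrho^2),\qquad p_l=\zeta+\varrho\operatorname{Re}\frac{e^{2\pi\mathrm i\theta}}{1+s}+O(\varrho^2).$$

So $p_2$ crosses $\zeta$ transversally at $\theta=\pm\frac14+O(\varrho)$, where $p_l=\zeta\pm\frac{\sqrt2}3\varrho+O(\varrho^2)$. The minus sign gives $\theta^{(0)}$ and the plus sign gives $\theta^{(2)}$. ∎

A stable orbit persists and varies smoothly under smooth changes of the vector field. This follows from the implicit function theorem applied to its return map.

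**Lemma 5.** Let $\Pi(g,\theta)$ be a smooth family of stable periodic orbits of (1), in the interior of the state space, for $g$ near $g^\circ$. Over a small box about $g^\circ$ there is a track with $\Phi(g,\theta,0)=\Pi(g,\theta)$.

*Proof.* Let $\omega(g)$ be the reciprocal of the period. The normal bundle of the orbit at $g^\circ$ is an orientable bundle over a circle, so it has a smooth periodic basis $E(\theta)$. Put $\Phi=\Pi(g,\theta)+E(\theta)y$. Periodicity gives (T1), and gives (T2) with $\rho=1$. The dynamics have the form in (T3) with $R=0$, so only the contraction condition remains.

At $g^\circ$, let $\mathcal U_\theta(\tau)$ be the solution operator of the linearized equation for $y$, started from phase $\theta$. It decays exponentially because the orbit is stable. The matrix

$$Q(\theta)=\int_0^\infty\mathcal U_\theta(\tau)^\top\mathcal U_\theta(\tau)\,d\tau$$

is smooth, periodic and positive definite. Along the linearized equation, $y^\top Qy$ has derivative $-|y|^2$. After replacing $y$ by $Q(\theta)^{1/2}y$, the contraction condition holds at $g=g^\circ$, $y=0$. By continuity it holds nearby. ∎

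### C. Combining Results to Prove Impossibility

**Theorem 3.** Let $k=3$ and $n\ge5$, and take the network above with $\epsilon$ sufficiently small. There are compact boxes $K_0$ and $K_2$ of log-biases, with nonempty interiors, that have the following properties.

(a) On $K_a$, every listener has inherent belief $a$, and so does a strict majority of all agents.

(b) For every initialization there are $c>0$ and $t_0$ such that, for all $t\ge t_0$, every tally estimator $\widehat\phi$ satisfies

$$\int_{K_0}\mathbb P_g[\widehat\phi\ne0]\,dg+\int_{K_2}\mathbb P_g[\widehat\phi\ne2]\,dg\ge c.$$

Consequently, every sequence of tally estimators of the majority belief, or of one listener's belief, fails to be consistent in probability on a set of biases of positive Lebesgue measure.

*Proof.* **The symmetry.** In (10), multiply $p_i$ by $r_i>0$ for each $i\ne2$, and multiply $z_i$ by $r_i'>0$ for each $i$. Solutions are carried to solutions, provided that we multiply

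$$(c_0,c_1,c_2,c_l)\ \text{ by }\ (r_0,r_0,r_1,r_l),$$

$$(d_0,d_1,d_2,d_l)\ \text{ by }\ (r_0'/r_1,\ r_1'r_0,\ r_2'r_1,\ r_l'/r_2').$$

These scalings preserve $\kappa=\log(c_0/c_1)$. Any two parameter vectors with the same $\kappa$ are related by exactly one of them. We may therefore choose affine coordinates $(\kappa,\nu)$ in which a scaling adds $(\log r,\log r')$ to $\nu$.

Fix $\zeta$ as in Lemma 4, and put $\kappa^\circ=\log(\zeta+1/3)$. Scaling the orbit of that lemma gives a stable orbit for every $\nu$. Changing $\nu$ translates the $2n-1$ logarithmic state coordinates other than $\log p_2$, and leaves $p_2$ unchanged. The map from $(\nu,\theta)$ to the point on the orbit thus has invertible derivative wherever $\dot p_2\ne0$.

**Two explanations of one state.** Let $x^*$ have $p_2=p_l=\zeta$ and $z_l=z^*$ for every listener, and all other coordinates equal to $1$. For $a\in\{0,2\}$, exactly one scaling moves the orbit point at phase $\theta^{(a)}$ to $x^*$. Denote the resulting parameters by $(\kappa^\circ,\nu^{(a)})$. They satisfy

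$$c_l=\zeta/p_l(\theta^{(a)}),$$

so $c_l>1$ for $a=0$ and $c_l<1$ for $a=2$. In both cases $d_l$ is proportional to $z^*$, and we fix $z^*$ small enough that $d_l<1$.

A listener's biases for the opinions $2,0,1$ are $1,c_l,d_l$. Her inherent belief in case $a$ is therefore $a$. For small $\epsilon$, the agents $0,1,2$ have beliefs $0,2,0$. So at least $n-2>n/2$ agents have belief $a$.

**Passing to $\epsilon>0$.** Both stable orbits persist smoothly in $(\epsilon,\kappa,\nu)$. By the implicit function theorem, we can adjust $(\nu^{(a)},\theta^{(a)})$ slightly so that both still pass through the state with coordinates $x^*$. The derivatives in $(\nu,\theta)$ remain invertible, and the strict inequalities that determine the beliefs still hold. Fix such an $\epsilon$, small enough that both orbits are interior.

Lemma 5 gives tracks over small boxes $K_a=I\times\mathcal V_a$ centered at $(\kappa^\circ,\nu^{(a)})$, on which (a) holds. Let $D_a$ be the product of $I$ with a small ball about $(\nu^{(a)},\theta^{(a)})$, together with all its integer translates in $\theta$. After shrinking $I$, condition (4) holds. The inverse function theorem also gives a fixed ball about $x^*$ that lies in the image of every $\kappa$-section of both $D_0$ and $D_2$.

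Take $M=1$. Every phase has an integer translate within distance $1$ of $\omega(g)\log t$. Hence both sets $\Omega_t(\kappa)$ contain this ball, for every $t$ and every $\kappa\in I$. Apply Corollary 1 with $\mathcal A=\{\widehat\phi\ne0\}$, and integrate over $\kappa\in I$. This proves (b). The last assertion follows by dominated convergence. ∎

## VII. Conclusion

We have studied how much of the recovery guarantee of [1] survives when only the totals are observed. With two opinions, under the assumptions of Theorem 1, consistency survives. When $\lambda<1$, however, the attainable accuracy falls from a power of $t$ to $1/\log t$. With three opinions, consistency itself can fail. The history suffices in both cases, so the loss comes entirely from discarding the order of the declarations.

### A. Limitations and Future Work

The error probabilities in our lower bounds are positive but not explicit, because the proof conditions on one early state. The network in Theorem 3 uses widely separated weights and biases. We do not know whether the same failure occurs on unweighted graphs or with moderate biases. We have also not determined the optimal tally rate at $\lambda=1$.

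Finally, our lower bounds concern a single tally. It would be useful to know how many tallies, taken at which times, recover the accuracy of the full history.
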